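# A SHORT DERIVATION OF THE LIKELIHOOD FOR REGRESSION WITH SUMMARY STATISTICS

Claude

*Autonomous unpublished manuscript*

## Abstract

The "Regression with Summary Statistics" (RSS) likelihood of Zhu and Stephens (2017) rests on a result in two parts. The vector of simple regression slopes is asymptotically normal, and replacing its limiting covariance by a rescaled covariate correlation matrix changes the log-likelihood by a term quadratic in the marginal correlations with the response. We give a short proof of both parts under the original assumptions: a fixed number of covariates with finite fourth moments and nonsingular correlation, independent and identically distributed observations, and errors of finite positive variance that are independent of the covariates. The proof splits each observation's contribution to the estimation error into two uncorrelated terms. It needs no delta method and no expansion of fourth moments. It also shows that the limiting covariance is invertible, and gives a likelihood bound that is uniform in the regression coefficients when the proportion of variance explained is bounded away from one.

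### Key words and phrases

Summary statistics; marginal regression; linkage disequilibrium; sandwich covariance; approximate likelihood

## 1. Introduction

Suppose that $n$ responses depend on $p$ covariates through

$$\mathbf y=X\boldsymbol\beta+\boldsymbol\varepsilon, \tag{1.1}$$

and that the response is regressed on each column $X_j$ of $X$ separately, giving slopes

$$\hat\beta_j:=(X_j^\top X_j)^{-1}X_j^\top\mathbf y,\qquad j=1,\dots,p. \tag{1.2}$$

This paper concerns the following question: *why are these slopes, when effects are small, correlated in nearly the same way as the covariates?*

The answer matters in genome-wide association studies (GWAS). There the covariates are genotypes at single nucleotide polymorphisms (SNPs), and their correlation matrix $R$ is called the linkage disequilibrium (LD) matrix. Zhu and Stephens (2017), henceforth ZS, base inference for $\boldsymbol\beta$ on the RSS likelihood

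$$\mathcal N(\hat{\boldsymbol\beta};\,SRS^{-1}\boldsymbol\beta,\;SRS), \tag{1.3}$$

where $S$ is a diagonal matrix of approximate standard errors. Their main theoretical result, Propositions 2.2 and 2.3 of that paper, justifies (1.3) for fixed $p$ and population values of $S$ and $R$. The first proposition gives a normal limit for $\hat{\boldsymbol\beta}$ in which $R$ is perturbed by a matrix $\Delta(\mathbf c)=\mathcal O(\max_jc_j^2)$, where $c_j$ is the correlation of SNP $j$ with the response. The second says that dropping $\Delta(\mathbf c)$ changes the log-likelihood by $\mathcal O_p(\max_jc_j^2)$. ZS obtain $\Delta(\mathbf c)$ by the delta method, and remark on its complicated form.

Here we prove both propositions under their original assumptions, listed in Section 2. A single identity exhibits $\Delta(\mathbf c)$ as a difference of two positive semidefinite matrices, each quadratic in $\mathbf c$. The continuity and order of $\Delta$, the invertibility of the limiting covariance and the likelihood bound all follow from this form.

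The ingredients have a long history. Writing a least squares error as a ratio, with an average of population residuals times covariates in the numerator, is the standard approach to misspecified regression [White (1980), Kuchibhotla, Brown and Buja (2018)]. Pipper, Ritz and Bisgaard (2012) stack such representations across marginal models. Separating response noise from the variation caused by random covariates is a theme of Buja et al. (2019). The closest GWAS result that we know of, apart from ZS, is due to Frostig and Heller (2022), whose covariance for a different estimator has a similar two-term shape (Section 2.2). Our contribution is to combine these ideas into a short, complete proof of the result of ZS.

## 2. Approximate likelihood for summary data

We begin with the assumptions, which are those of ZS (Section 2.5 and Appendix A of their supplement).

- The number of SNPs $p$ is fixed. The pairs $(\boldsymbol x_i,\varepsilon_i)$, where $\boldsymbol x_i$ is row $i$ of $X$, are independent copies of $(\boldsymbol x,\varepsilon)$.
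- The vector $\boldsymbol x$ has mean zero, finite fourth moments and covariance $DRD$. Here $D:=\mathrm{diag}(\boldsymbol\sigma_x)$ holds the positive standard deviations, and the correlation matrix $R=(r_{jk})$ is positive definite.
- The error $\varepsilon$ is independent of $\boldsymbol x$, with mean zero and finite positive variance.

We treat $\boldsymbol\beta$ as fixed; if it is random and independent of $(X,\boldsymbol\varepsilon)$, all statements are conditional on it. We set $\hat\beta_j=0$ if $X_j=\mathbf 0$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $A\preceq B$ means that $B-A$ is positive semidefinite.

Let $y:=\boldsymbol x^\top\boldsymbol\beta+\varepsilon$ have variance $\sigma_y^2$, and pass to standard units:

$$\mathbf u:=D^{-1}\boldsymbol x,\qquad \mathbf b:=D\boldsymbol\beta/\sigma_y,\qquad e:=\varepsilon/\sigma_y,\qquad v:=y/\sigma_y=\mathbf u^\top\mathbf b+e.$$

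The marginal correlations and the proportion of variance explained are

$$\mathbf c:=\mathrm E(\mathbf uv)=R\mathbf b,\qquad h:=\mathbf b^\top R\mathbf b=\mathbf c^\top R^{-1}\mathbf c\le p\|R^{-1}\|\max_jc_j^2. \tag{2.1}$$

Since $v$ has variance one, $1-h=\mathrm E(e^2)>0$. Finally, let $S:=n^{-1/2}\sigma_yD^{-1}$. The mean in (1.3) is then

$$\boldsymbol\mu:=SRS^{-1}\boldsymbol\beta=D^{-1}RD\boldsymbol\beta=\sigma_yD^{-1}\mathbf c. \tag{2.2}$$

### 2.1. Intuition

In standard units, the population regression on SNP $j$ has slope $c_j$ and residual $v-c_ju_j$. An individual contributes to the error of the fitted slope through the product

$$\psi_j:=u_j(v-c_ju_j).$$

Substituting $v=e+\sum_ku_kb_k$ and $c_j=\sum_kr_{jk}b_k$ gives the identity on which the proof rests:

$$\boldsymbol\psi=e\,\mathbf u+M\mathbf b,\qquad\text{where }M_{jk}:=u_j(u_k-r_{jk}u_j). \tag{2.3}$$

The first term is noise in the response, and has covariance $(1-h)R$. The second arises because LD in a sample fluctuates around LD in the population, and it is linear in the effects. The two terms are uncorrelated, so their covariances add and no term of first order in the effects can appear. The total differs from $R$ by

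$$\Delta(\mathbf c):=\mathrm E\big[(MR^{-1}\mathbf c)(MR^{-1}\mathbf c)^\top\big]-(\mathbf c^\top R^{-1}\mathbf c)\,R. \tag{2.4}$$

### 2.2. Connection with previous work

The delta method treats $\hat{\boldsymbol\beta}$ as a function of the $2p$ averages $X_j^\top\mathbf y/n$ and $X_j^\top X_j/n$. It requires their joint covariance and the Jacobian of the ratio map. In standard units, multiplying these out gives the $(j,k)$-entry

$$\mathrm{Cov}(u_jv,u_kv)-c_j\mathrm{Cov}(u_j^2,u_kv)-c_k\mathrm{Cov}(u_jv,u_k^2)+c_jc_k\mathrm{Cov}(u_j^2,u_k^2).$$

These terms must then be expanded in genotype moments to extract $r_{jk}$ and find the order of the remainder. Their sum is $\mathrm{Cov}(\psi_j,\psi_k)$, so (2.4) is the same matrix as in ZS. Identity (2.3) replaces this whole calculation. It also displays a lower bound on the covariance, which the four-term expression obscures.

General sandwich theory identifies the limiting covariance as $\mathrm{Var}(\boldsymbol\psi)$. The comparison with $R$, and the comparison of likelihoods, are additional steps. We do not invoke that theory, since the case needed here takes only a few lines.

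Frostig and Heller (2022, Theorem 3.1) study estimates of $\boldsymbol\beta$ formed from standardized marginal slopes and a reference panel. Their limiting covariance is also a noise term plus a term quadratic in $\boldsymbol\beta$. They obtain it from the $p^2\times p^2$ asymptotic covariance of a sample correlation matrix, which is not needed here. Zou et al. (2022) take a different view of summary-data methods, replacing the individual-level likelihood with an analogue built from summary data.

### 2.3. Derivation

Define

$$K:=1+\mathrm E\|R^{-1/2}MR^{-1/2}\|^2.$$

This constant depends only on the distribution of $\boldsymbol x$, and is finite because the entries of $M$ are quadratic in $\mathbf u$. The following three propositions hold under the assumptions above and are proved in Appendix A. The first concerns a single individual.

**Proposition 2.1.** *The vector $\boldsymbol\psi$ has mean zero and covariance $R+\Delta(\mathbf c)$, and*

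$$-hR\preceq\Delta(\mathbf c)\preceq KhR. \tag{2.5}$$

The next two carry the same numbers as the statements of ZS that they establish.

**Proposition 2.2.** *The function $\Delta$ is continuous and $\Delta(\mathbf c)=\mathcal O(\max_jc_j^2)$. For every $\boldsymbol\beta\in\mathbb R^p$, the matrix $\Sigma:=\sigma_y^2D^{-1}(R+\Delta(\mathbf c))D^{-1}$ is positive definite and, as $n\to\infty$,*

$$\sqrt n\,\big(\hat{\boldsymbol\beta}-D^{-1}RD\boldsymbol\beta\big)\xrightarrow{d}\mathcal N(\mathbf 0,\Sigma). \tag{2.6}$$

In particular, both densities exist in the log-likelihood difference

$$\Lambda_n:=\log\mathcal N(\hat{\boldsymbol\beta};SRS^{-1}\boldsymbol\beta,SRS)-\log\mathcal N(\hat{\boldsymbol\beta};D^{-1}RD\boldsymbol\beta,n^{-1}\Sigma).$$

**Proposition 2.3.** *For every $\boldsymbol\beta\in\mathbb R^p$, $\Lambda_n=\mathcal O_p(\max_jc_j^2)$. More precisely, there are a constant $C$ and a sequence $\alpha_n\to0$, both depending only on the distribution of $\boldsymbol x$, such that for all $n$, all $\boldsymbol\beta$ and all $t>0$,*

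$$\Pr\Big(|\Lambda_n|>t\max_jc_j^2\Big)\le\alpha_n+\frac{C}{(1-h)\,t}. \tag{2.7}$$

For one fixed nonzero $\boldsymbol\beta$, the notation $\mathcal O_p(\max_jc_j^2)$ expresses only boundedness in probability. Inequality (2.7) makes it a rate: the bound is uniform over $h\le h_0$ for any $h_0<1$. By (2.1), it therefore applies when $\mathbf c\to\mathbf 0$ at any speed as $n\to\infty$.

## 3. Practical issues

This section examines the scope of the propositions. None of it is needed for their proofs.

### 3.1. Centering

Like the derivation in ZS, Section 2 centers the variables at their population means. In applications, sample means are subtracted before (1.2) is computed. Propositions 2.2 and 2.3 remain true for those slopes, with the same $\Delta$ and with different $C$ and $\alpha_n$; see Appendix A.4.

### 3.2. Moment conditions

The proofs use fourth moments only to ensure that $K<\infty$, so that weaker condition suffices. For example, if the covariates are independent, then $M_{jj}=0$ and $\mathrm E(M_{jk}^2)=\mathrm E(u_j^2)\mathrm E(u_k^2)=1$ for $j\ne k$. Finite variances are then enough.

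Genotypes are bounded, so this extension is of little importance for GWAS. It does show that a step has been removed from the argument: the proof works even when the $x_j^2$ have infinite variance, in which case the central limit theorem for the $2p$ averages in Section 2.2 is unavailable.

### 3.3. Extreme examples

The bound (2.7) deteriorates as $h\to1$, and its constant depends on $p$. Some dependence on each is unavoidable. Let $\delta_1,\dots,\delta_p$ be the eigenvalues of $R^{-1/2}\Delta(\mathbf c)R^{-1/2}$. By (2.6), the coordinates $\zeta_k$ in identity (A.2) below converge jointly to independent $\mathcal N(0,1+\delta_k)$ variables. Hence

$$2\Lambda_n\xrightarrow{d}\sum_{k=1}^p\big\{\log(1+\delta_k)-\delta_k\xi_k^2\big\}, \tag{3.1}$$

where the $\xi_k$ are independent standard normal variables.

First take $p=1$. Then $M=0$ and $\delta_1=-h=-c_1^2$. The limit in (3.1) is $\log(1-h)+h\xi_1^2$, which diverges as $h\to1$.

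Next take $p\ge2$ independent SNPs. Then $R=I$ and $(M\mathbf c)_j=u_j\sum_{k\ne j}c_ku_k$. These variables have variances $h-c_j^2$ and covariances $c_jc_k$, so

$$\Delta(\mathbf c)=\mathbf c\mathbf c^\top-2\,\mathrm{diag}(c_1^2,\dots,c_p^2).$$

Fix $h\in(0,1)$ and let $c_j^2=h/p$ for all $j$. One eigenvalue is $h-2h/p$, and the other $p-1$ equal $-2h/p$. By the law of large numbers, the contribution of the latter to (3.1) tends in probability to $-2h+2h=0$ as $p\to\infty$. The right side of (3.1) thus converges in distribution to $\log(1+h)-h\xi_1^2$, although $\max_jc_j^2\to0$. When many SNPs together explain a fixed share of the variance, small marginal correlations alone do not make the log-likelihood difference vanish.

## 4. Discussion

The RSS approximation is accurate to second order because response noise is uncorrelated with sampling fluctuations in LD. Using this fact at the outset yields the two-sided inequality (2.5). The remainder of the proof consists of the central limit theorem and a comparison of univariate normal densities.

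Our results share the limits of the two propositions of ZS. They hold for fixed $p$. They compare two normal densities, and do not assert convergence of the exact density of $\hat{\boldsymbol\beta}$. They also leave aside the error from estimating $S$ and $R$; Frostig and Heller (2022) show that estimating $R$ from a reference panel can materially affect inference.

## Appendix A: Proofs

Besides linear algebra, we use only the weak law of large numbers, the central limit theorem for independent and identically distributed vectors with finite covariance, Slutsky's lemma and Markov's inequality. We write $\Delta$ for $\Delta(\mathbf c)$, and a subscript $i$ refers to individual $i$.

### A.1. Proof of Proposition 2.1

Both terms of (2.3) are square integrable. Both have mean zero, because $\mathrm E(e\mathbf u)=\mathbf 0$ and $\mathrm E(M_{jk})=r_{jk}-r_{jk}=0$. They are uncorrelated, because $e$ has mean zero and is independent of $(\mathbf u,M)$. Therefore

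$$\mathrm{Var}(\boldsymbol\psi)=(1-h)R+\mathrm E\big[(M\mathbf b)(M\mathbf b)^\top\big]=R+\Delta.$$

For any $\mathbf q\in\mathbb R^p$, since $\|R^{1/2}\mathbf b\|^2=h$,

$$0\le(\mathbf q^\top M\mathbf b)^2\le\|R^{-1/2}MR^{-1/2}\|^2\,h\,\mathbf q^\top R\mathbf q.$$

Taking expectations and subtracting $h\,\mathbf q^\top R\mathbf q$ gives (2.5). ∎

### A.2. Proof of Proposition 2.2

By (2.4), the entries of $\Delta$ are homogeneous quadratic polynomials in $\mathbf c$, with coefficients determined by the distribution of $\boldsymbol x$. They are therefore continuous and $\mathcal O(\max_jc_j^2)$. By (2.5), $R+\Delta\succeq(1-h)R$, so $\Sigma$ is positive definite.

Let

$$\mathbf Z_n:=S^{-1}(\hat{\boldsymbol\beta}-\boldsymbol\mu),\qquad \mathbf T_n:=n^{-1/2}\sum_{i=1}^n\boldsymbol\psi_i,\qquad a_{nj}:=n^{-1}\sum_{i=1}^nu_{ij}^2.$$

By the law of large numbers, $a_{nj}\to1$ in probability. Hence the event $\Omega_n:=\{\min_ja_{nj}\ge1/2\}$, which involves only $X$, satisfies $\alpha_n:=1-\Pr(\Omega_n)\to0$. On $\Omega_n$, (1.2) and (2.2) give

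$$Z_{nj}=\sqrt n\left(\frac{\sum_iu_{ij}v_i}{\sum_iu_{ij}^2}-c_j\right)=\frac{T_{nj}}{a_{nj}}. \tag{A.1}$$

By Proposition 2.1 and the central limit theorem, $\mathbf T_n\xrightarrow{d}\mathcal N(\mathbf 0,R+\Delta)$. By Slutsky's lemma, $\mathbf Z_n$ has the same limit. Multiplying by $\sqrt n\,S=\sigma_yD^{-1}$ gives (2.6). ∎

### A.3. Proof of Proposition 2.3

The two densities in $\Lambda_n$ have the same mean $\boldsymbol\mu$, and covariances $SRS$ and $S(R+\Delta)S$. Choose an orthonormal eigenbasis of $R^{-1/2}\Delta R^{-1/2}$, with eigenvalues $\delta_k$, and let $\zeta_k$ be the coordinates of $R^{-1/2}\mathbf Z_n$ in this basis. In these coordinates the two covariances become $I$ and $\mathrm{diag}(1+\delta_k)$, so

$$2\Lambda_n=\sum_{k=1}^p\left\{\log(1+\delta_k)-\frac{\delta_k}{1+\delta_k}\,\zeta_k^2\right\}. \tag{A.2}$$

By (2.5), $|\delta_k|\le Kh$ and $\min(1,1+\delta_k)\ge1-h$. Thus both $|\log(1+\delta_k)|$ and $|\delta_k|/(1+\delta_k)$ are at most $Kh/(1-h)$. On $\Omega_n$, (A.1) gives $\sum_k\zeta_k^2=\mathbf Z_n^\top R^{-1}\mathbf Z_n\le4\|R^{-1}\|\,\|\mathbf T_n\|^2$. Also, by Proposition 2.1,

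$$\mathrm E\|\mathbf T_n\|^2=\mathrm{tr}(R+\Delta)\le(1+K)p.$$

Combining these bounds with (2.1),

$$\mathrm E\big(|\Lambda_n|\mathbf 1_{\Omega_n}\big)\le\frac{Kh\,p}{2(1-h)}\big\{1+4(1+K)\|R^{-1}\|\big\}\le\frac{C\max_jc_j^2}{1-h},$$

where $C:=\tfrac12Kp^2\|R^{-1}\|\{1+4(1+K)\|R^{-1}\|\}$. If $\mathbf c\ne\mathbf 0$, Markov's inequality gives (2.7). If $\mathbf c=\mathbf 0$, then $\Delta=0$ and $\Lambda_n=0$. ∎

### A.4. Centering at sample means

Let bars denote sample means, and put $\eta_{nj}:=\sqrt n(\bar v-c_j\bar u_j)$, so that $\mathrm E(\eta_{nj}^2)=1-c_j^2\le1$. Redefine $\Omega_n$ as the event that $a_{nj}-\bar u_j^2\ge1/2$ and $|\bar u_j|\le1$ for all $j$. It still involves only $X$, and its probability tends to one. On this event, the slopes from sample-centered data satisfy

$$Z_{nj}=\frac{T_{nj}-\bar u_j\eta_{nj}}{a_{nj}-\bar u_j^2}$$

in place of (A.1). Since $\bar u_j\to0$ in probability and $\eta_{nj}$ is bounded in probability, Slutsky's lemma again gives (2.6). Moreover, $\|\mathbf Z_n\|^2\le8\|\mathbf T_n\|^2+8\sum_j\eta_{nj}^2$ on $\Omega_n$, and the right side has expectation at most $8(2+K)p$. Appendix A.3 therefore applies with $4(1+K)$ replaced by $8(2+K)$. ∎
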